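\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bga}{\bm{\gamma}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
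\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}
\allowdisplaybreaks

\begin{document}

\title{Composite Optimization with Coupling Constraints in Partially Asynchronous Networks: The Optimal Rate for Fixed Local Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies strongly convex composite optimization with linear coupling constraints in a network of $N$ agents, each holding $M$ variables. For a slot-based asynchronous network, Wang and Hu proved that objective error and constraint violation are $\cO(1/K)$ after $K$ slots. Accelerated methods give $\cO(1/K^2)$, which is optimal if $M$ may grow with $K$. We show that this rate can be exceeded for every fixed $M$, with only polylogarithmic dependence on $N$ and no dependence on the number of constraints. Our asynchronous penalized slicing (Asyn-PS) algorithm attains $\widetilde{\cO}(K^{-2M/(M-2)})$ for $M\ge3$, and converges faster than any power of $1/K$ for $M\le2$. The hypotheses on the costs, activations and delays are those of Wang and Hu. The algorithm additionally uses function values and solves auxiliary convex programs built from the constraint matrix. We also prove that no deterministic method can improve the exponent $2M/(M-2)$, even with full knowledge of the constraint matrix, unlimited computation and no delays.
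\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

\IEEEPARstart{M}{any} allocation problems in power and transport networks involve a large number of agents whose decisions are linked by linear balance equations. Each agent has a private cost, possibly non-smooth, which it evaluates at its own pace and reports with a delay. The size of such a problem has two components.
\begin{enumerate}
\item \emph{Network Size:} The number $N$ of agents and the number $B$ of constraints can both be very large. A useful convergence rate should depend on them only weakly.
\item \emph{Local Dimension:} The number $M$ of variables of one agent is often small. A generator chooses its active and reactive power, and a link carries a few commodities.
\end{enumerate}
First-order rates are usually independent of both quantities, whereas cutting-plane rates deteriorate with the total dimension. We determine the best rate when $M$ is fixed and the network is large.

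\subsection{Literature Review}

The closest work is that of Wang and Hu \cite{WH}, who introduced the slot-based asynchronous network (SAN). Their Theorem 2 gives $\cO(1/K)$ objective error and constraint violation for a penalized proximal gradient method. In synchronous networks, accelerated penalty and primal-dual methods attain $\cO(1/K^2)$ under strong convexity \cite{LFL,TD,Xu}. This rate carries over to the SAN by spending two slots on each exchange (Proposition \ref{p:san}). Little-$o$ refinements appear in \cite{TZ,He}. Acceleration with unequal update periods or delayed gradients is studied in \cite{ZJ,DREAM}. Linear rates are available for smooth costs \cite{Yar}. The lower bounds of order $1/K^2$ either restrict the constraint matrix to matrix-vector products \cite{OX} or let the local dimension grow with $K$ \cite{AS}.

A second line of work obtains linear convergence at a price polynomial in the network size. The center-of-gravity method \cite{Levin,Newman} needs a number of rounds per digit proportional to the dimension of the primal or dual problem. Dong \emph{et al.} \cite{Dong} exploit low-dimensional summands and use $\widetilde{\cO}(NM)$ sequential local evaluations. Interior-point methods take $\cO(\sqrt{NM})$ iterations per digit when local barriers are available \cite{NN}. For $M=1$, Hochbaum and Shanthikumar \cite{HS} use grids whose size depends on $N$ and on the subdeterminants of the matrix. We know of no earlier rate $K^{-2-c}$, $c>0$, for general non-smooth strongly convex costs that avoids polynomial dependence on the network size.

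Several ingredients below are borrowed. (i) The alternative between improving an upper bound and improving a lower bound comes from level methods \cite{LNN}. (ii) Using a model that is accurate only up to a dilation follows iterative refinement \cite{AKPS}. (iii) Our exploration stage combines the approximation of convex bodies due to Dudley and to Bronshtein and Ivanov \cite{Dudley,BI} with center-of-gravity cuts. (iv) Our averaging stage uses entropy projections \cite{Csiszar}, which are related to the entropic barrier \cite{BE}, and it charges local cuts to a global potential as in \cite{Dong}. (v) The lower bound embeds pointer chasing \cite{NW} in a convex program.

The contributions are the following.
\begin{itemize}
\item The Asyn-PS algorithm improves both $\cO(1/K)$ bounds of \cite{WH} to $\widetilde{\cO}(K^{-2M/(M-2)})$ for $M\ge3$. For $M=3,4,5$ the exponents are $6$, $4$ and $10/3$. For $M\le2$ the rate is $\cO(N\exp(-cK^{1/4}))$. The constants do not involve the slot width or the delay bound.
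\item For every $M\ge3$, a lower bound for all deterministic methods matches this rate up to factors polynomial in $M$ and $\ln K$.
\end{itemize}
These results count slots and local evaluations. The arithmetic per slot is much heavier than in \cite{WH}; see Remark \ref{r:cost}.

Section \ref{s2} collects the tools we need, and Section \ref{s3} describes the problem and the network. The algorithm is given in Section \ref{s4} and the theorems in Section \ref{s5}. Section \ref{s6} gives two examples, and Section \ref{s7} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{s2}

\subsection{Notations}

The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The Euclidean distance to a set $X$ is $\dist(\cdot,X)$, and the projection onto it is $\Pi_X$. The letters $c$ and $C$ denote positive absolute constants that may change between formulas. The symbol $\widetilde{\cO}$ hides logarithmic factors and powers of $M$.

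\subsection{Log-concave Densities}

We use two known facts.
\begin{itemize}
\item[(F1)] For a log-concave probability density on $\R^d$, every halfspace containing the mean has probability at least $1/e$ \cite[Lemma 5.12]{LV}.
\item[(F2)] Let $P\subset\R^d$ be bounded and convex. Fix a positive mass and a mean in the interior of $P$. Among non-negative functions $p$ on $P$ with this mass and mean, $\int p\ln p$ has a unique minimizer, which is the exponential of an affine function \cite[Sec. 3]{WJ}.
\end{itemize}

\subsection{Proximal Mapping and Smoothness}

For a closed proper convex function $h$ and $a>0$, the point $\prox^a_h(\bu)$ minimizes $h(\bx)+\|\bx-\bu\|^2/(2a)$. The minimum value is convex in $\bu$, and its gradient $(\bu-\prox^a_h(\bu))/a$ is $1/a$-Lipschitz.

If $\psi\ge0$ has a $\kappa$-Lipschitz gradient, then $\|\nabla\psi\|^2\le2\kappa\psi$. The descent inequality therefore gives
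\begin{equation}\label{sqrt}
\sqrt{\psi(\bz+\be)}\le\sqrt{\psi(\bz)}+\sqrt{\kappa/2}\,\|\be\|.
\end{equation}

\section{Problem Formulation and Network Modeling}\label{s3}

\subsection{The Optimization Problem}

Agent $i\in\{1,\dots,N\}$ holds $\bx_i\in\R^M$ and private functions $f_i,h_i$. For $\bA\in\R^{B\times NM}$, the problem is
\[
\textbf{(P1)}:\quad\min_{\bx}\ F(\bx)=\sum_{i=1}^N\big(f_i(\bx_i)+h_i(\bx_i)\big)\quad\text{subject to}\quad\bA\bx=\bo.
\]
Write $f=\sum_if_i$, $h=\sum_ih_i$ and $\cS=\ker\bA$.

\begin{Assumption}\label{a1}
(Convexity) Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$. Each $h_i$ is closed, proper and convex.
\end{Assumption}

\begin{Assumption}\label{a2}
(Constraint Qualification) The subspace $\cS$ meets the relative interior of the domain of $F$.
\end{Assumption}

\subsection{Characterization of Optimal Solution}

Problem (P1) has a unique solution $\bx^*$, with value $F^*$, and a multiplier $\bl^*$ such that
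\begin{equation}\label{kkt}
\bxi^*:=-\nabla f(\bx^*)-\bA^\top\bl^*\in\partial h(\bx^*).
\end{equation}
Consequently,
\begin{equation}\label{lag}
F(\bx)-F^*+\langle\bl^*,\bA\bx\rangle\ge\tfrac\mu2\|\bx-\bx^*\|^2\quad\text{for all }\bx.
\end{equation}
Fix a starting point $\bu^0\in\cS$, for example $\bu^0=\bo$. Errors will be measured in terms of
\[
R=\|\bA^\top\bl^*\|+L\|\bx^*-\bu^0\|.
\]
The algorithm does not need to know $R$.

\subsection{Slot-based Asynchronous Network}

\begin{Assumption}\label{a3}
(SAN \cite{WH}) Discrete time is divided into slots $[t_m,t_{m+1})$ of width $H$. Every agent is activated at least once in each slot. At time $t_m$, all agents receive the data that the others had published at a time $\tau(t_m)\in[t_m-D,t_m]$, where $D\le H$.
\end{Assumption}

\begin{Assumption}\label{a4}
(Available Operations) The data $\bA,\mu,L,\bu^0$ are public. At an activation, agent $i$ can perform one \emph{evaluation}: it computes $f_i$ and $\nabla f_i$ at one point, one proximal mapping of $h_i$, and the value of $h_i$ at the result. Computation on public data is not counted.
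\end{Assumption}

In a \emph{round}, each agent performs at most one evaluation, chosen using the published results of earlier rounds.

\begin{Proposition}\label{p:san}
In the SAN, one round can be completed every two slots.
\end{Proposition}
\begin{proof}
Each agent evaluates at its first activation in slot $m$ and publishes nothing else before $t_{m+2}$. Its result is in place by $t_{m+1}\le\tau(t_{m+2})$, so everyone has it at $t_{m+2}$.
\end{proof}

\begin{Remark}\label{r:cost}
Assumptions \ref{a1}--\ref{a3} are those of \cite{WH}. The method of \cite{WH} also uses one gradient and one proximal mapping per activation, and publishes $M$ numbers. Ours publishes $M+1$ numbers, one of which is a function value. It also computes centroids and solves auxiliary convex programs on the public data. We treat these computations as exact and make no claim about their running time. They can be replicated by all agents or done by the server described in \cite[Sec. V-C]{WH}.
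\end{Remark}

\section{Asynchronous Penalized Slicing Algorithm}\label{s4}

We make two normalizations. If $M=1$, give each agent a second, unconstrained variable $t$ with cost $\mu t^2/2$ and starting value $0$. Thus we may take $M\ge2$. Next, move the linear function $\langle\nabla f_i(\bu^0_i),\cdot\rangle$ from $f_i$ to $h_i$. This leaves $F$ unchanged and only shifts the argument of the proximal mapping. After one round we may therefore assume $\nabla f(\bu^0)=\bo$.

\subsection{Penalty and Lower Model}

Choose an accuracy parameter $\kappa\ge4L/\mu$ and put $\beta=\mu\kappa/4\ge L$. The penalized problem is
\[
\textbf{(P2)}:\quad\min_{\bu\in\cS}\ \varphi(\bu)=\sum_i\varphi_i(\bu_i),\qquad
\varphi_i(\bv)=f_i(\bv)+\min_{\bx}\Big\{h_i(\bx)+\frac\beta2\|\bx-\bv\|^2\Big\}.
\]
Each $\varphi_i$ is $\mu$-strongly convex with a $2\beta$-Lipschitz gradient. One evaluation yields its value and gradient, which the agent publishes. These data define the lower model
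\[
\check\varphi_i(\bv)=\max_{\bv'}\Big\{\varphi_i(\bv')+\langle\nabla\varphi_i(\bv'),\bv-\bv'\rangle+\frac\mu2\|\bv-\bv'\|^2\Big\}\le\varphi_i(\bv),
\]
where $\bv'$ ranges over the points evaluated so far. The algorithm keeps an evaluated point $\bu\in\cS$, together with
\[
\underline\varphi=\min_{\bv\in\cS}\sum_i\check\varphi_i(\bv_i),\qquad
\Delta=\varphi(\bu)-\underline\varphi\ \ge\ \varphi(\bu)-\min_\cS\varphi.
\]
It proceeds by \emph{refinements}, each of which reduces $\Delta$ by a constant factor.

Suppose $\Delta>0$ at the start of a refinement. Let $\bv$ attain $\underline\varphi$, and choose $\bg\in\cS^\perp$ with $\bg_i\in\partial\check\varphi_i(\bv_i)$. Define
\begin{equation}\label{psi}
l_i(\cdot)=\check\varphi_i(\bv_i)+\langle\bg_i,\cdot-\bv_i\rangle,\qquad
\rho=\sqrt{2\Delta/\mu},\qquad
\psi_i(\bz_i)=\frac{(\varphi_i-l_i)(\bu_i+\rho\bz_i)}{\Delta},
\end{equation}
and $\psi(\bz)=\sum_i\psi_i(\bz_i)$. These objects stay fixed during the refinement.

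\begin{Proposition}\label{p:psi}
Each $\psi_i$ is convex and non-negative with a $\kappa$-Lipschitz gradient. For $\bz\in\cS$ we have $\psi(\bz)=(\varphi(\bu+\rho\bz)-\underline\varphi)/\Delta$. In particular, $\psi(\bo)=1$.
\end{Proposition}
\begin{proof}
We have $l_i\le\check\varphi_i\le\varphi_i$ and $2\beta\rho^2/\Delta=\kappa$. Since $\bg\in\cS^\perp$, the sum of the $l_i$ equals $\underline\varphi$ on $\cS$.
\end{proof}

\subsection{Slices and Updating Law}

The parameters $\sigma,n,\eta,I,T$ used here are specified in Section \ref{s:par}. Let
\[
d=M-1,\qquad\Omega=[-2,2]^d,\qquad\delta_i=\big(\sqrt{\psi_i(\bo)}+3\sigma\sqrt{\kappa M}\big)^2.
\]

\begin{Definition}
(Slice and Test) A \emph{slice} $j$ of agent $i$ consists of a coordinate in $\{1,\dots,M\}$, a sign, a radius $r_j\in\{\sigma,2\sigma,4\sigma,\dots,1/2\}$, and a level
\[
\ell_j\in\{2^k/(32N):k=0,\dots,\lceil\log_2N\rceil\}.
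\]
For $\bs\in\R^d$, form $\by_j(\bs)\in\R^M$ by inserting the sign $\pm1$ into $\bs$ at the given coordinate and multiplying the result by $r_j$.

To \emph{test} $\bs$, agent $i$ evaluates $\psi_i$ at $\by_j(\bs)$. The point is \emph{accepted} if
\begin{equation}\label{accept}
\psi_i(\by_j(\bs))\le\tfrac34\delta_i+\ell_j.
\end{equation}
Otherwise it is \emph{rejected}, and the test returns the halfspace $\{\bs':\langle\bm\nu,\bs'-\bs\rangle\ge0\}$. Here $\bm\nu$ is the gradient of $\psi_i\circ\by_j$ at $\bs$, or any non-zero vector if that gradient vanishes.
\end{Definition}

Let $\cJ_i$ be the set of slices of agent $i$, and let $\cJ$ be their disjoint union. Divide each facet of $\Omega$ into $n^{d-1}$ equal cubes, and let $\mathcal Q$ be the set of their centers. Then $|\mathcal Q|=2dn^{d-1}$, and every boundary point of $\Omega$ is within $2\sqrt{d-1}/n$ of $\mathcal Q$.

The algorithm maintains convex sets $P_j\subseteq\Omega$ and a non-negative vector $\bw\in\R^N$. Integrals below are taken with respect to the uniform probability measure on $\Omega$. For a family $p=(p_j)_{j\in\cJ}$ of non-negative integrable functions, put
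\[
\alpha_j(p)=\int p_j,\qquad
\bz_i(p)=\sum_{j\in\cJ_i}\int\by_j\,p_j,\qquad
E_i(p)=\sum_{j\in\cJ_i}r_j\int\omega(p_j),
\]
where $\omega(t)=t\ln(|\cJ|t)+1/|\cJ|$. The function $\omega$ is convex, and $\omega(t)\ge t$ for $t\ge0$. With $\bE=(E_1,\dots,E_N)$, consider
\begin{align*}
\textbf{(P3)}:\quad\min_p\quad&\|\bw+\bE(p)\|^2\\
\text{subject to}\quad&p_j=0\text{ outside }P_j\ \ \forall j,\qquad\tfrac12\le\sum_{j\in\cJ_i}\alpha_j(p)\le1\ \ \forall i,\\
&\sum_{j\in\cJ}\ell_j\alpha_j(p)\le\tfrac1{16},\qquad\dist(\bz(p),\cS)\le\sigma\sqrt{MN}.
\end{align*}
We call $p$ \emph{admissible} if it satisfies these constraints and $\bE(p)$ is finite.

\begin{Proposition}\label{p:exist}
If an admissible family exists, then (P3) has a minimizer. Every non-zero $p_j$ in a minimizer is log-concave.
\end{Proposition}
\begin{proof}
The feasible sublevel sets are convex, closed in $L^1$ by Fatou's lemma, and uniformly integrable. They are therefore weakly compact, which gives existence. The constraints involve a function $p_j$ on $P_j$ only through its mass and mean. The objective is strictly increasing in each $E_i\ge0$, so (F2) applies.
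\end{proof}

\begin{algorithm}[ht]
\caption{Asyn-PS Algorithm with Parameter $\kappa$}\label{alg}
\begin{algorithmic}[1]
\State Set $\bu=\bu^0$ and evaluate $\varphi$ there.
\For{$\lceil96\ln\kappa\rceil$ refinements, as long as $\Delta>0$}
\State Form the functions $\psi_i$ in (\ref{psi}).
\For{each $j\in\cJ$ and $\bq\in\mathcal Q$} \Comment{exploration}
\State Set $P=\Omega$.
\For{$I$ steps}
\State Test the centroid $\bs$ of $P$ in slice $j$.
\State If it is rejected, remove the returned halfspace from $P$.
\State If it is accepted, remove $\{\bs':\langle\bs-\bq,\bs'-\bs\rangle\ge0\}$ from $P$.
\EndFor
\EndFor
\State For each $j$, let $C_j$ be the convex hull of its accepted points, and set $P_j=\{\bs\in\Omega:\dist(\bs,C_j)\le\eta\}$.
\State Set $\bw=\bo$.
\For{$t=1,\dots,T$} \Comment{averaging}
\State If no family is admissible, go to the next refinement. Otherwise let $p^t$ solve (P3).
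\For{each $i$ and $j\in\cJ_i$ with $\alpha_j(p^t)>0$}
\State Test the mean $\bs_j^t$ of $p_j^t/\alpha_j(p^t)$.
\State If it is rejected, remove the returned halfspace from $P_j$ and add $r_j\alpha_j(p^t)$ to $w_i$.
\EndFor
\EndFor
\State Set $\bz^+=\Pi_\cS\big(\frac1T\sum_t\bz(p^t)\big)$. Evaluate $\varphi(\bu+\rho\bz^+)$, and move $\bu$ there if the value is smaller.
\EndFor
\State Agent $i$ sets its state to $\bx_i=\prox_{h_i}^{1/\beta}(\bu_i)$.
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg}, different agents perform their tests in parallel. If $C_j$ is empty, so is $P_j$.

\begin{Remark}
The exponent has a simple explanation. A refinement needs each displacement only up to a factor two in length, so it can work on slices of dimension $M-1$. A convex set in a slice has a boundary of dimension $M-2$, and exploration locates it to accuracy $\eta$ with about $\eta^{-(M-2)/2}$ tests. Averaging reduces the error to about $\eta/T$. Balancing the two costs subject to $\eta/T\approx\kappa^{-1/2}$ gives about $\kappa^{1/2-1/M}$ rounds.
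\end{Remark}

\section{Main Result}\label{s5}

\subsection{Determination of Parameters}\label{s:par}

Let $\sigma$ be the largest number $2^{-k}$, $k\in\mathbb N$, with $\sigma\sqrt{\kappa MN}\le1/500$. Set
\begin{equation}\label{par}
\begin{gathered}
n=\lfloor\kappa^{1/(2M)}\rfloor,\qquad\eta=\frac{2(d-1)}{n^2}+5d\sigma,\qquad I=\lceil3d\ln(2/\sigma)\rceil,\\
\Lambda=1+\ln\big(|\cJ|(2/\sigma)^d\big),\qquad T=\lceil1000\Lambda\eta\sqrt\kappa\rceil.
\end{gathered}
\end{equation}

\begin{Proposition}\label{p:count}
Algorithm \ref{alg} uses at most $CM^3\kappa^{1/2-1/M}\ln^4(\kappa MN)$ rounds.
\end{Proposition}
\begin{proof}
Write $\chi=\ln(\kappa MN)$. There are $\cO(\chi)$ refinements and $\cO(M\chi^2)$ slices per agent. In one refinement, each slice is tested at most $|\mathcal Q|I+T$ times. Since $\frac12\kappa^{1/(2M)}\le n\le\kappa^{1/(2M)}$, both $|\mathcal Q|$ and $\eta\sqrt\kappa$ are $\cO(M\kappa^{1/2-1/M})$. Both $I$ and $\Lambda$ are $\cO(M\chi)$.
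\end{proof}

\subsection{Convergence Analysis}

The first lemma converts accuracy in (P2) into accuracy in (P1).

\begin{Lemma}\label{l:pen}
The initial gap satisfies $\Delta\le\kappa^3R^2/\beta$. If $\bu\in\cS$ and $\varphi(\bu)\le\min_\cS\varphi+R^2/\beta$, then $\bx=\prox_h^{1/\beta}(\bu)$ satisfies
\[
|F(\bx)-F^*|\le\frac{15R^2}\beta,\qquad\|\bA\bx\|\le\frac{3\|\bA\|R}\beta,\qquad\mu\|\bx-\bx^*\|^2\le\frac{24R^2}\beta.
\]
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:pen}.
\end{proof}

The next two lemmas describe the two stages of a single refinement.

\begin{Lemma}\label{l:exp}
Let $\bs^*\in[-1,1]^d$ and $X=\bs^*+[-\sigma,\sigma]^d$. Suppose that $X$ meets no halfspace returned by a rejected test of slice $j$. Then $X\subseteq P_j$ from the end of exploration to the end of the refinement.
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:exp}.
\end{proof}

\begin{Lemma}\label{l:avg}
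Suppose that $p^*$ is admissible for the sets $P_j$ present at the end of the refinement. Then all $T$ averaging steps are completed, and the final vector $\bw$ satisfies $\|\bw\|\le6\|\bE(p^*)\|$.
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:avg}.
\end{proof}

The bound in Lemma \ref{l:avg} does not grow with $T$. This is why averaging gains a full factor $T$.

\begin{Lemma}\label{l:con}
Every refinement multiplies $\Delta$ by at most $31/32$.
\end{Lemma}
\begin{proof}
See Appendix \ref{ap:con}.
\end{proof}

\begin{Theorem}\label{t1}
Let Assumptions \ref{a1}--\ref{a4} hold, with $M\ge2$, and let $\kappa\ge4L/\mu$. Within
\[
CM^3\kappa^{\frac12-\frac1M}\ln^4(\kappa MN)
\]
slots, Algorithm \ref{alg} reaches a state $\bx$ with
\begin{equation}\label{main}
|F(\bx)-F^*|\le\frac{60R^2}{\mu\kappa},\qquad
\|\bA\bx\|\le\frac{12\|\bA\|R}{\mu\kappa},\qquad
\|\bx-\bx^*\|^2\le\frac{96R^2}{\mu^2\kappa}.
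\end{equation}
\end{Theorem}
\begin{proof}
Since $(31/32)^{96\ln\kappa}\le\kappa^{-3}$, Lemmas \ref{l:pen} and \ref{l:con} show that the final gap is at most $R^2/\beta$. Lemma \ref{l:pen} with $\beta=\mu\kappa/4$ gives (\ref{main}). The number of slots follows from Propositions \ref{p:san} and \ref{p:count}.
\end{proof}

To obtain a rate at every slot, run Algorithm \ref{alg} repeatedly, beginning with $\kappa=4L/\mu$. After each run, replace $\kappa$ by $2\kappa$ if $M\ge3$, and by $2N\kappa^2$ if $M\le2$. Let $\bx(t_{K+1})$ be the state after $K$ slots, namely the output of the latest completed run.

\begin{Theorem}\label{t2}
Let Assumptions \ref{a1}--\ref{a4} hold. For every $K$ such that the first run has ended,
\[
|F(\bx(t_{K+1}))-F^*|\le\frac{60R^2}{\mu}\,\varepsilon_K,\qquad
\|\bA\bx(t_{K+1})\|\le\frac{12\|\bA\|R}{\mu}\,\varepsilon_K,
\]
and $\|\bx(t_{K+1})-\bx^*\|^2\le96R^2\varepsilon_K/\mu^2$, where
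\[
\varepsilon_K=\begin{cases}
\Big(\dfrac{CM^3\ln^4(KMN)}{K}\Big)^{\frac{2M}{M-2}},&M\ge3,\\[2ex]
2N\exp(-cK^{1/4}),&M\le2.
\end{cases}
\]
\end{Theorem}
\begin{proof}
Let $\kappa$ be the parameter of the latest completed run. By Theorem \ref{t1}, it suffices to show $1/\kappa\le\varepsilon_K$.

For $M\ge3$, put $a=1/2-1/M\ge1/6$. The bounds on the run lengths grow at least geometrically, and the next run is unfinished. Hence $K\le CM^3(2\kappa)^a\ln^4(2\kappa MN)$. If $2\kappa\le K^6$, bound the logarithm by $6\ln(KMN)$ and solve for $1/\kappa$. Otherwise $1/\kappa\le2K^{-6}\le(2/K)^{1/a}$.

For $M\le2$, the quantity $\ln(2N\kappa)$ doubles between runs. Hence $K\le C\ln^4(2N\kappa)$, which is the claim.
\end{proof}

\subsection{Optimality of the Rate}

The following bound applies to arbitrary deterministic methods, with no linear-span restriction. A method may know $\bA$ and every $f_i$, choose any proximal step-sizes, and share all results without delay.

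\begin{Theorem}\label{t3}
Let $M\ge3$ and $K\ge2$. There exist $N\le C(K\ln K)^9$, a matrix $\bA$ with orthonormal rows, and a number $\Gamma>0$ with the following property. For every deterministic method that uses $K$ rounds, there is an instance satisfying Assumptions \ref{a1} and \ref{a2}, with $L=\mu=1$, $\bu^0=\bo$ and $R\le\Gamma$, on which its output $\bx$ obeys
\[
|F(\bx)-F^*|+R\|\bA\bx\|\ \ge\ \tfrac12\|\bx-\bx^*\|^2\ \ge\ \frac{c\,\Gamma^2}{K^{\frac{2M}{M-2}}\ln^7K}.
\]
\end{Theorem}
\begin{proof}
See Appendix \ref{ap:low}.
\end{proof}

\begin{Remark}
Assumption \ref{a3} permits one activation per agent per slot, and then $K$ slots contain at most $K$ rounds. The instances of Theorem \ref{t3} have $\ln N=\cO(\ln K)$. On them, Theorems \ref{t2} and \ref{t3} therefore agree up to factors polynomial in $M$ and $\ln K$, both for the combined error above and for the squared distance. For $M\ge\ln K$, the lower bound is $K^{-2}$ up to logarithms. Thus Assumption \ref{a4} alone does not yield a larger exponent; the gain requires small local dimension.
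\end{Remark}

\section{Motivating Applications}\label{s6}

The two examples below illustrate the rates. No numerical experiments are reported.

\subsection{Social Welfare in a Networked Electricity Market}

Treat every generator, consumer and line as an agent, and impose one balance equation at each bus. Operating limits are encoded in the $h_i$. With active power alone, $M=1$. In a linearized model with active and reactive power and arbitrary closed convex capability regions, $M=2$. If the costs satisfy Assumptions \ref{a1} and \ref{a2}, Theorem \ref{t1} reaches the accuracy (\ref{main}) in $\cO(\ln^4(\kappa N))$ slots, whatever the topology of the grid.

\subsection{Multicommodity Flow}

Let each link be an agent whose private cost couples the flows of $M$ commodities, and let $\bA$ express flow conservation. Under the same assumptions, the rate is $\widetilde{\cO}(K^{-6})$ for three commodities and $\widetilde{\cO}(K^{-4})$ for four. These bounds are aimed at large networks. For a fixed network and $K\to\infty$, cutting-plane bounds eventually become smaller.

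\section{Conclusion}\label{s7}

For strongly convex composite problems with linear coupling and fixed local dimension $M\ge3$, the optimal deterministic convergence exponent over networks of polynomial size is $2M/(M-2)$. It is attained in the slot-based asynchronous network. For $M\le2$, convergence is faster than every polynomial. We have not determined the optimal logarithmic factors or the exponent for randomized methods. It also remains open whether the same rates can be reached with inexpensive arithmetic in each slot.

\appendices

\section{Proof of Lemma \ref{l:pen}}\label{ap:pen}

Define the non-negative functions
\[
G_f(\bu)=f(\bu)-f(\bx^*)-\langle\nabla f(\bx^*),\bu-\bx^*\rangle,\qquad
G_h(\bx)=h(\bx)-h(\bx^*)-\langle\bxi^*,\bx-\bx^*\rangle.
\]
Since $\nabla f(\bu^0)=\bo$, (\ref{kkt}) gives $\|\bxi^*\|\le R$. It also gives $\nabla f(\bx^*)+\bxi^*\in\cS^\perp$. Hence, for $\bu\in\cS$ and $\bx=\prox_h^{1/\beta}(\bu)$,
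\begin{equation}\label{ident}
\varphi(\bu)-F^*+\frac{\|\bxi^*\|^2}{2\beta}=G_f(\bu)+G_h(\bx)+\frac\beta2\Big\|\bx-\bu+\frac{\bxi^*}\beta\Big\|^2.
\end{equation}
In particular, $F^*-R^2/(2\beta)\le\min_\cS\varphi\le\varphi(\bx^*)\le F^*$.

Because $\bu^0$ minimizes $f$, we have $\varphi(\bu^0)\le F^*+\frac\beta2\|\bx^*-\bu^0\|^2$. Therefore
\[
\varphi(\bu^0)-\min_\cS\varphi\le\frac{R^2}{2\beta}\Big(1+\frac{\beta^2}{L^2}\Big)\le\frac{\kappa^2R^2}\beta.
\]
The initial gap equals $\|\Pi_\cS\nabla\varphi(\bu^0)\|^2/(2\mu)$. By smoothness it is at most $(\kappa/2)(\varphi(\bu^0)-\min_\cS\varphi)$. This proves the first assertion.

Under the hypothesis of the second assertion, the left side of (\ref{ident}) is at most $3R^2/(2\beta)$. Thus $\|\bx-\bu\|\le3R/\beta$, which bounds $\bA\bx=\bA(\bx-\bu)$. By (\ref{sqrt}), $G_f(\bx)\le2G_f(\bu)+L\|\bx-\bu\|^2$. Using $L\le\beta$, we obtain
\[
0\le F(\bx)-F^*+\langle\bl^*,\bA\bx\rangle=G_f(\bx)+G_h(\bx)\le12R^2/\beta.
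\]
Finally, $|\langle\bl^*,\bA\bx\rangle|=|\langle\bA^\top\bl^*,\bx-\bu\rangle|\le3R^2/\beta$. Together with (\ref{lag}), this gives the remaining bounds. \qed

\section{Proof of Lemma \ref{l:exp}}\label{ap:exp}

Fix $\bq\in\mathcal Q$. Centroids lie in the interior of $\Omega$, so they differ from $\bq$. By (F1), the relative volume of $P$ after $I$ steps is at most
\[
(1-1/e)^I<e^{-I/3}\le(\sigma/2)^d,
\]
and $(\sigma/2)^d$ is the relative volume of $X$. Some $\bs'\in X$ has therefore been removed. By hypothesis, this happened at an accepted point $\bs$, so $\|\bs-\bq\|\le\|\bs'-\bq\|$. Since $\|\bs'-\bs^*\|\le\sigma\sqrt d$ and $\|\bs^*-\bq\|\le3\sqrt d$, we have found $\bs\in C_j$ with
\begin{equation}\label{near}
\|\bs-\bq\|^2-\|\bs^*-\bq\|^2\le7d\sigma.
\end{equation}
In particular, $C_j$ is non-empty.

Suppose $t=\dist(\bs^*,C_j)>0$. There is a unit vector $\bm\nu$ with $\langle\bm\nu,\bs^*-\bs\rangle\ge t$ for all $\bs\in C_j$. The ray $\bs^*+b\bm\nu$ reaches the boundary of $\Omega$ at some $b\ge1$. Choose $\bq=\bs^*+b\bm\nu+\be\in\mathcal Q$ with $\|\be\|^2\le4(d-1)/n^2$. For every $\bs\in C_j$,
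\[
\|\bs-\bq\|^2-\|\bs^*-\bq\|^2=\|\bs^*-\bs\|^2+2\langle\bs^*-\bs,b\bm\nu+\be\rangle\ge2t-\|\be\|^2.
\]
Comparison with (\ref{near}) gives $t\le2(d-1)/n^2+7d\sigma/2$. Every point of $X$ is thus within $t+\sigma\sqrt d\le\eta$ of $C_j$. The same holds if $t=0$. Later removals from $P_j$ miss $X$ by hypothesis. \qed

\section{Proof of Lemma \ref{l:avg}}\label{ap:avg}

The sets $P_j$ only shrink, so $p^*$ is admissible at every step and the stage is completed. Let $\bw^t$ and $V_t$ be the vector $\bw$ and the optimal value of (P3) before step $t$. Let $\bw^{T+1},V_{T+1},p^{T+1}$ refer to (P3) after the last step.

Fix $t\le T$. Abbreviate $\bw=\bw^t$, $\ba=\bw^{t+1}-\bw^t$, $\bE=\bE(p^t)$ and $\bE'=\bE(p^{t+1})$. Since $\omega(v)\ge v$, we have $\bo\le\ba\le\bE$ componentwise. For $0<\theta<1$, the family $(1-\theta)p^t+\theta p^{t+1}$ is admissible at step $t$.

If $\bs_j^t$ is rejected, then $p_j^{t+1}$ vanishes on the returned halfspace. By Proposition \ref{p:exist} and (F1), $p_j^t$ has mass at least $\alpha_j(p^t)/e$ there. On this halfspace use the identity
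\[
\omega((1-\theta)v)=(1-\theta)\omega(v)+\theta\omega(0)+v(1-\theta)\ln(1-\theta),
\]
and elsewhere use the convexity of $\omega$. This gives, componentwise,
\[
\bo\le\bE\big((1-\theta)p^t+\theta p^{t+1}\big)\le(1-\theta)\bE+\theta\bE'+(1-\theta)\ln(1-\theta)\,\ba/e.
\]
Since $p^t$ is optimal, letting $\theta\downarrow0$ yields $\langle\bw+\bE,\bE'-\bE-\ba/e\rangle\ge0$.

Put $Z=\|\bw+\ba\|^2-\|\bw\|^2$. As $\bE\ge\ba$, it follows that
\[
\|\bw+\bE'\|^2\ge V_t+\frac2e\langle\bw+\bE,\ba\rangle\ge V_t+\frac Ze.
\]
Also $\langle\ba,\bE'\rangle\ge0$, so
\[
V_{t+1}=\|\bw+\ba+\bE'\|^2\ge\|\bw+\bE'\|^2+Z\ge V_t+(1+1/e)Z.
\]
Sum over $t$, using $\bw^1=\bo$ and $V_1\ge0$:
\[
(1+1/e)\|\bw^{T+1}\|^2\le V_{T+1}\le\big(\|\bw^{T+1}\|+\|\bE(p^*)\|\big)^2.
\]
The claim follows because $\sqrt{1+1/e}>7/6$. \qed

\section{Proof of Lemma \ref{l:con}}\label{ap:con}

Define $\check\psi_i$ by (\ref{psi}), with $\varphi_i$ replaced by its lower model at the \emph{end} of the refinement. Let $\check\psi=\sum_i\check\psi_i$. Then $0\le\check\psi_i\le\psi_i$, and $\check\psi$ is $2$-strongly convex. The model dominates the tangent at every tested point. Hence, for $j\in\cJ_i$,
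\begin{equation}\label{cut}
\check\psi_i(\by_j(\bs))>\tfrac34\delta_i+\ell_j\quad\text{on every halfspace returned by a rejected test of slice }j.
\end{equation}

Let $\bz^*$ minimize $\check\psi$ on $\cS$, and put $c_i=\check\psi_i(\bz_i^*)\ge0$. If $\sum_ic_i\ge1/32$, then $\underline\varphi$ has risen by at least $\Delta/32$. Since $\varphi(\bu)$ never increases, the lemma follows in this case. Assume from now on that $\sum_ic_i<1/32$. Strong convexity gives $\|\bz^*\|^2\le\check\psi(\bo)-\check\psi(\bz^*)\le1$.

\emph{Step 1: an admissible family.} For each $i$, choose $\be_i$ with $\|\be_i\|_\infty\le\sigma$ so that $\hat\bz_i=\bz_i^*/2+\be_i$ has $\|\hat\bz_i\|_\infty\ge\sigma$. Then $\|\hat\bz\|\le1/2+\sigma\sqrt{MN}<1$. Select a slice $j(i)\in\cJ_i$ as follows.
\begin{itemize}
\item Its radius is the largest power of two not exceeding $\|\hat\bz_i\|_\infty$.
\item Its coordinate and sign are those of an entry of $\hat\bz_i$ of largest modulus.
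\item Its level is the least one that is at least $c_i/2$.
\end{itemize}
Then $\ell_{j(i)}\le c_i+1/(32N)$. With $\theta_i=r_{j(i)}/\|\hat\bz_i\|_\infty\in(1/2,1]$, we have $\theta_i\hat\bz_i=\by_{j(i)}(\bs_i^*)$ for some $\bs_i^*\in[-1,1]^d$.

Let $X_i=\bs_i^*+[-\sigma,\sigma]^d$. For $\bs\in X_i$ we can write
\[
\by_{j(i)}(\bs)=\frac{\theta_i}2\bz_i^*+\Big(1-\frac{\theta_i}2\Big)\be,\qquad\|\be\|_\infty\le4\sigma.
\]
By (\ref{sqrt}), $\check\psi_i(\be)\le\psi_i(\be)\le\delta_i$. Convexity now gives
\[
\check\psi_i(\by_{j(i)}(\bs))\le\tfrac12c_i+\tfrac34\delta_i\le\ell_{j(i)}+\tfrac34\delta_i.
\]
By (\ref{cut}) and Lemma \ref{l:exp}, $X_i\subseteq P_{j(i)}$ until the end of the refinement.

Let $p^*_{j(i)}$ be uniform on $X_i$ with mass $1/(2\theta_i)\in[1/2,1)$, and let all other $p_j^*$ vanish. Then $\sum_j\ell_j\alpha_j(p^*)\le1/16$ and $\bz_i(p^*)=\bz_i^*/4+\be_i/2$. Hence $p^*$ is admissible. Its densities are at most $(2/\sigma)^d$, so
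\[
E_i(p^*)\le(\Lambda-1)r_{j(i)}+1/N.
\]
Since $\sum_ir_{j(i)}^2\le\|\hat\bz\|^2\le1$, we get $\|\bE(p^*)\|\le\Lambda$. By Lemma \ref{l:avg}, averaging is completed with $\|\bw\|\le6\Lambda$.

\emph{Step 2: the averaged point.} For each slice with $\alpha_j(p^t)>0$, let $\tilde\bs_j^t=\bs_j^t$ if this point was accepted, and let $\tilde\bs_j^t=\Pi_{C_j}\bs_j^t$ otherwise. Every $\tilde\bs_j^t$ satisfies (\ref{accept}), because that condition is convex. Rejected points move by at most $\eta$. Define
\[
\tilde\bz_i=\frac1T\sum_t\sum_{j\in\cJ_i}\alpha_j(p^t)\,\by_j(\tilde\bs_j^t).
\]
By the definition of $\bw$, the vector $\tilde\bz_i$ is within $\eta w_i/T$ of $\frac1T\sum_t\bz_i(p^t)$. The last constraint of (P3) then gives
\begin{equation}\label{move}
\|\bz^+-\tilde\bz\|\le6\Lambda\eta/T+\sigma\sqrt{MN}.
\end{equation}
At each step the masses of agent $i$ sum to a number in $[1/2,1]$. Put the remaining mass at $\bo$, where $\psi_i\le\delta_i$. Convexity and (\ref{accept}) yield
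\[
\psi(\tilde\bz)\le\frac78\sum_i\delta_i+\frac1{16}\le\frac{15}{16}(1.006)^2.
\]
Here we used $\sqrt{\sum_i\delta_i}\le1+3\sigma\sqrt{\kappa MN}\le1.006$. By (\ref{sqrt}), (\ref{par}) and (\ref{move}),
\[
\sqrt{\psi(\bz^+)}\le1.006\sqrt{\frac{15}{16}}+\frac{0.006+0.002}{\sqrt2}<0.98<\sqrt{\frac{31}{32}}.
\]
By Proposition \ref{p:psi}, $\varphi(\bu)$ falls by at least $\Delta/32$. Since $\underline\varphi$ never decreases, the proof is complete. \qed

\section{Proof of Theorem \ref{t3}}\label{ap:low}

The symbols $b,q,k,n$ are local to this proof. Let $b\ge2$ be the least power of two with $b\ge160K\log_2b$. Put
\[
q=b^4,\qquad k=\log_2(bq/2),\qquad n=2Kk,\qquad\zeta=\tfrac18b^{-\frac2{M-2}},\qquad\epsilon=\frac{16n}{\zeta q},\qquad\Gamma=\frac{9n^{3/2}}\zeta.
\]
Then $32Kk\le b\le CK\ln K$ and $2/q\le\epsilon\le1$.

By volume comparison, the unit ball of $\R^{M-2}$ contains $b$ points at mutual distances at least $b^{-1/(M-2)}$. Lifting them to a hemisphere gives unit vectors $\bga_1,\dots,\bga_b\in\R^{M-1}$ with
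\begin{equation}\label{sep}
\|\bga_s-\bga_{s'}\|^2\ge8\zeta\qquad(s\ne s').
\end{equation}

\emph{Step 1: agents and constraints.} Consider a directed graph with levels $0,\dots,n$, each a copy of $\{0,1\}^k$. Layer $l$ consists of the edges from $v_1\cdots v_k$ at level $l-1$ to $v_2\cdots v_k0$ and $v_2\cdots v_k1$ at level $l$. The source is $0\cdots0$ at level $0$. From any vertex, exactly one path leads to each vertex $k$ levels later.

Give each layer its own copy of the plane $\mathbb F_q^2$, and fix $b$ slopes in $\mathbb F_q$. Identify the $bq$ edges of the layer with the lines having these slopes, in such a way that the two edges leaving any vertex are parallel. Write $\bga_e=\bga_s$ when edge $e$ has the $s$th slope.

There is one source agent, one agent for each edge, and one agent for each point of each plane. Thus $N=1+n(bq+q^2)\le b^9$. The subspace $\cS$ is defined by three conditions.
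\begin{itemize}
\item The source agent and the edge agents have vectors $(a_0,\bo)$ and $(a_e,\bo)$.
\item The flow $(a_e)$ is conserved at all vertices of levels $0,\dots,n-1$, with inflow $a_0$ at the source.
\item Each point agent $i$ has $\bx_i=q^{-1/2}\sum_{e\ni i}a_e(1,\bga_e)$.
\end{itemize}
Let the rows of $\bA$ be an orthonormal basis of $\cS^\perp$.

\emph{Step 2: costs.} Every agent has $f_i=\frac12\|\cdot\|^2$ and $h_i=\Gamma\dist(\cdot,Y_i)$ for a closed convex set $Y_i$. These functions are finite, so Assumptions \ref{a1} and \ref{a2} hold. Write vectors as $(a,\bv)\in\R\times\R^{M-1}$. The source agent has $Y_i=\{a=1\}$, and edge agents have $Y_i=\{a\ge0\}$. A point agent has either the cone $Y=\{\|\bv\|\le a\}$ or a \emph{cut cone}
\[
Y\cap\{\langle\bga_e,\bv\rangle\le(1-\zeta)a\}
\]
for one line $e$ through the point.

An instance is specified by a path from the source to level $n$, together with the following cuts. In each layer, call the other edge leaving the path vertex \emph{closed}. Exactly $q/2$ points of its line have the cut cone of that line. All other point agents have $Y$.

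\emph{Step 3: the solution.} We claim that $\bx^*$ is the element of $\cS$ given by the unit flow along the path. The line of a path edge is disjoint from that of the closed edge. Hence $\bx_i^*=\bo$ at every cut point, and $\bx_i^*\in Y_i$ for all $i$.

At a cut point of a closed edge $e$, take
\[
\bxi_i=\frac{8n}{\zeta\sqrt q}(\zeta-1,\bga_e),
\]
which is normal to $Y_i$ at $\bo$. At other points take $\bxi_i=\bo$. For point agents put $\by_i=\bx_i^*+\bxi_i$, and for each edge put
\[
g_e=q^{-1/2}\sum_{i\in e}\langle\by_i,(1,\bga_e)\rangle.
\]
Then $g_e=2$ on path edges and $g_e=4n$ on closed edges. Any other line meets the path line and the closed line in at most one point each. These points contribute amounts in $[0,2/q]$ and $[-\epsilon,0]$, respectively, so $|g_e|\le\epsilon$.

At level $l$, give the path vertex the potential $U=3(n-l)$ and every other vertex the potential $U=-\epsilon(n-l)$. For the source and edge agents define $\by_0=(-3n,\bo)$ and $\by_e=(y_e,\bo)$, where
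\[
y_e=U(\mathrm{tail}(e))-U(\mathrm{head}(e))-g_e.
\]
For $\bx\in\cS$, flow conservation gives
\[
\langle\by,\bx\rangle=-3na_0+\sum_ea_e\big(U(\mathrm{tail}(e))-U(\mathrm{head}(e))\big)=0.
\]
Thus $\by\in\cS^\perp$. In each layer, the values $y_e$ are as follows:
\begin{itemize}
\item $y_e=1$ on the path edge;
\item $y_e\in[-4n,0]$ on the closed edge;
\item $y_e\in[-5n,0]$ on the one edge that enters the path from outside;
\item $y_e\in[-2\epsilon,0]$ on all remaining edges.
\end{itemize}
Hence $\by_i-\bx_i^*$ is normal to $Y_i$ at $\bx_i^*$ for every agent. Using $4\epsilon^2bq\le n^2/\zeta^2$ and $\zeta\le1/8$, we find
\[
\|\by\|^2\le9n^2+n\Big(1+16n^2+25n^2+4\epsilon^2bq+2+\frac{64n^2}{\zeta^2}\Big)\le\frac{66n^3}{\zeta^2},\qquad\|\bx^*\|^2=3n+1.
\]
Therefore $\|\by\|+\|\bx^*\|\le\Gamma$. The subdifferential of $h_i$ at a point of $Y_i$ consists of the normal vectors of length at most $\Gamma$. So $\by\in\partial F(\bx^*)\cap\cS^\perp$, which proves the claim. The multiplier $\bl^*=-\bA\by$ satisfies $\|\bl^*\|=\|\by\|$, and $R=\|\by\|+\|\bx^*\|\le\Gamma$. The first inequality of the theorem now follows from (\ref{lag}).

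\emph{Step 4: what an evaluation reveals.} For any step-size, the proximal point of $h_i$ at $\bz$ and the value of $h_i$ there are determined by $\bz$ and $\Pi_{Y_i}\bz$. Say that an evaluation by point agent $i$ \emph{touches} a line $e\ni i$ if $\Pi_Y\bz$ violates the cut of $e$. If it does not touch $e$, the answer is the same with or without that cut.

A point of $Y$ that violated two cuts would force $\|\bga_s+\bga_{s'}\|>2(1-\zeta)$, contradicting (\ref{sep}). Hence each evaluation touches at most one line.

Call a vertex \emph{spoiled} if one of its outgoing lines has been touched at more than $q/2$ points. In $K$ rounds a layer receives at most $Kq^2$ touches. Thus at most $2Kq$ of the $bq/2$ vertices of a level are spoiled, a fraction at most $1/(8k)$.

A path of $k$ edges is \emph{clean} if none of its edges leaves a spoiled vertex. A vertex at level $jk<n$ is \emph{good} if at least $3/4$ of the $k$-edge paths from it are clean. All vertices at level $n$ are declared good. A uniformly random $k$-edge path from a uniformly random vertex is uniformly distributed at each level. It therefore fails to be clean with probability at most $1/8$. By Markov's inequality, at least half the vertices at each level $jk$ are good at all times.

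\emph{Step 5: the adversary.} Before round $j$, the adversary has fixed the path and the cuts up to level $(j-1)k$, and the endpoint is good. This holds for $j=1$, since nothing is spoiled.

The adversary reads the queries of round $j$. It extends the path by $k$ edges that were clean before these queries, ending at a vertex that is good after them. At least $3/4$ of the endpoints meet the first requirement, and at least $1/2$ meet the second. Thus there are at least $2^k/4\ge2$ choices.

On each new closed edge, the adversary cuts $q/2$ points at which that line was not touched before round $j$. Such points exist by cleanness, and these cuts change no earlier answer. It then answers round $j$, treating all later layers as uncut.

After round $K$, the method outputs $\bx$. Continue the same construction for $j=K+1,\dots,2K$ with no further queries. There are always at least two choices of endpoint, so we can form two completions that differ at each of these $K$ levels. Both are consistent with all answers. Their paths use different edges in at least $K$ layers, so their solutions are at squared distance at least $2K$. For one of them,
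\[
\frac12\|\bx-\bx^*\|^2\ge\frac K4=\frac{\Gamma^2\zeta^2}{2592K^2k^3}.
\]
Finally, $k\le C\ln K$ and $\zeta^2\ge cK^{-4/(M-2)}/\ln^4K$. This proves the theorem. \qed

\end{document}
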